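# Stochastic Optimization with Controllable Biased Oracles under Unknown Bias and Variance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for controllable biased gradient oracles are tuned with a bound on the bias and a bound on the variance. We ask which of these bounds must be known to find a stationary point of a nonconvex composite problem. Let $K$ be the number of iterations of tuned biased SGD, and let $c$ be its cost per iteration. If the variance bound does not depend on the bias level, either bound alone is enough: cost $O(Kc)$ is attainable with no logarithmic factor and no target accuracy as input. If neither bound is known, the optimal cost is $\Theta(Kc+c^2)$ for noise of bounded variance and $\Theta(Kc+c^{3/2})$ for bounded noise. For general prior knowledge, the extra cost is governed by the least compatible pair of hypotheses. The main algorithm audits its progress with gradient samples, so that all the bias levels it tries share one budget.

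## 1 Introduction

Many stochastic gradient estimators have a parameter, such as an inner batch size or a rollout length, that trades bias for computation. Liu and Davanloo Tajbakhsh [1] treat these estimators in a common framework. The problem is

$$\min_{x\in\mathbb R^d}\ \Psi(x)=f(x)+r(x),\tag{1}$$

with $f$ smooth and $r$ convex. A sample $\nabla f^\eta_\xi(x)$ at level $\eta$ costs $\eta$. Its bias is at most $h_b(\eta)$ and its standard deviation is at most $h_v(\eta)$. The total cost of a run is its $\eta B$-complexity.

The theory in [1] takes $h_b$ and $h_v$ as known, while the experiments there fit them by simulation. This raises the question studied here:

> Which of the two bounds does an algorithm need, and what does it cost not to know them?

Our benchmark is biased SGD (B-SGD), tuned with both bounds. For smoothness $L$, initial gap $\Delta$ and accuracy $\epsilon$, it takes about $K=L\Delta/\epsilon^2$ iterations. Each costs $c$, the least cost of a mini-batch whose bias and standard deviation are at most $\epsilon$.

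### 1.1 Motivating examples

**Example 1 (Composition optimization).** An inner batch of size $\eta$ gives $h_b(\eta)=O(\eta^{-1/2})$ [1, Section 1.1]. If the outer function has a Lipschitz Hessian, a Taylor expansion improves this to $O(\eta^{-1})$. With an $\eta B$-budget $C$, tuning for these two laws gives accuracy $C^{-1/6}$ and $C^{-1/5}$, respectively. Tuning for the second when only the first holds guarantees just $C^{-1/10}$.

**Example 2 (Infinite-horizon Markov decision process).** Suppose that long rollouts consistently give a different policy gradient from short ones. The cause may be a delayed reward, in which case the long rollouts are right. It may also be a delayed gamble of mean zero that almost always pays a small gain, in which case the short rollouts are right. A bias bound can exclude the first explanation, and a variance bound can exclude the second. Our main lower bound rests on this ambiguity.

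### 1.2 Related works

#### 1.2.1 Optimization with biased oracles

Upper and lower bounds for a fixed bias appear in [2,3]. For controllable bias with known rates, [4] uses multilevel Monte Carlo, [5] optimizes accuracy schedules, and [6] treats convex problems in which accuracy is expensive. Gupta and Li [7] switch among finitely many oracles for problems in which the distance to the minimizer can be contracted. The adaptive methods of [1] choose the level by comparing the known function $h_b$ with a stationarity estimate.

#### 1.2.2 Adaptation to unknown parameters

The closest works are [8–11]. Fiegel, Gabillon and Valko [8] adapt to an unknown bias function in derivative-free optimization, with logarithmic losses. For unbiased nonconvex problems, tuning can be avoided at a logarithmic price [9,10]. Convex problems can carry a polynomial price [9–11]. We show that controllable bias creates a polynomial price in the nonconvex setting too.

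Several of our tools are classical:

- The final selection follows Lepski [12] and the validation phase of Ghadimi and Lan [13].
- Accepting a move on the basis of an estimated decrease is standard in stochastic line search [14], where function values are available.
- The clipped steps and the recursive estimator come from SPIDER [15].
- Hiding a shift of the mean in a rare event goes back to Bahadur and Savage [16].
- Our pairwise criterion is analogous to the between-class modulus of Cai and Low [17].

### 1.3 Contributions

**Table 1.** Optimal $\eta B$-complexity of finding an $O(\epsilon)$-stationary point with probability $2/3$. The worst case is over problems whose tuned cost per iteration is at most $c$, and $K$ exceeds an absolute constant.

| Known bounds | Shape of $h_v$ | Complexity |
|---|---|---|
| Both (upper bound in [1]) | arbitrary | $\Theta(Kc)$ |
| Only $h_v$ | arbitrary | $\Theta(Kc)$ |
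| Only $h_b$ | constant, or nondecreasing | $\Theta(Kc)$ |
| Only $h_b$ | nonincreasing | $\Theta(Kc+c^2)$ |
| Neither | constant, or nonincreasing | $\Theta(Kc+c^2)$ |
| Neither, with bounded noise | constant, or nonincreasing | $\Theta(Kc+c^{3/2})$ |

**(i)** We give a multistage method that searches over accuracies, levels and batch sizes with a constant overhead (Theorem 1). A grid search would lose logarithmic factors.

**(ii)** We recover the complexities $O(h_b^{-1}(\epsilon)\epsilon^{-4})$ and $O(h_b^{-1}(\epsilon)\epsilon^{-3})$ of [1] without knowing $h_b$ or $\epsilon$ (Theorem 2).

**(iii)** When neither bound is known, we determine the optimal cost up to constants for every noise moment $p\in[2,\infty]$ (Theorems 3, 4 and 6).

**(iv)** For an arbitrary class of candidate pairs $(h_b,h_v)$, we show that the extra cost depends only on two candidates at a time (Theorem 5).

## 2 Preliminaries and notations

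**Notation.** Levels $\eta$ and batch sizes $B$ are positive integers, and a pair $(\eta,B)$ is a *setting*. A query draws a fresh sample and evaluates it at one or two points, at cost $\eta$ per point. We write $\nabla f^\eta=\mathbb E\nabla f^\eta_\xi$ and

$$G(x,v)=L\big(x-\operatorname{prox}_{r/L}(x-v/L)\big),\qquad G(x)=G(x,\nabla f(x)).$$

The map $v\mapsto G(x,v)$ is $1$-Lipschitz. A point is *$\epsilon$-stationary* if $\|G(x)\|\le\epsilon$. For $r=0$, we have $G(x)=\nabla f(x)$. Implied constants are absolute unless stated otherwise.

### 2.1 Assumptions

Assumptions 1 and 2 hold throughout. Assumption 3 is needed only for variance reduction.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz, $r$ is a known proper closed convex function, and $\Psi(x_0)-\inf\Psi\le\Delta$. The constants $L$ and $\Delta$ are known, except in Proposition 1.

**Assumption 2.** For all $x$ and $\eta$,

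$$\|\nabla f^\eta(x)-\nabla f(x)\|\le h_b(\eta),\qquad \big(\mathbb E\|\nabla f^\eta_\xi(x)-\nabla f^\eta(x)\|^p\big)^{1/p}\le h_v(\eta),$$

where $h_b$ is nonincreasing with values in $[0,\infty]$. We take $p=2$ unless stated otherwise. The case $p=\infty$ is the bounded deviation condition of [1].

**Assumption 3.** For all $x,y,\eta$, we have $\mathbb E\|\nabla f^\eta_\xi(x)-\nabla f^\eta_\xi(y)\|^2\le L^2\|x-y\|^2$.

### 2.2 The tuned benchmark

A setting is *$\epsilon$-accurate* if $h_b(\eta)\le\epsilon$ and $h_v^2(\eta)\le B\epsilon^2$. We always take $0<\epsilon\le\sqrt{L\Delta}$ and put

$$K=L\Delta/\epsilon^2,\qquad c(\epsilon)=\min\{\eta B:(\eta,B)\text{ is }\epsilon\text{-accurate}\}.$$

For $r=0$, $\lceil K\rceil$ steps of B-SGD with an accurate setting give $\mathbb E\|\nabla f(x_R)\|^2\le4\epsilon^2$ at a random iterate [1, Section 3.1]. The tuned cost is therefore $O(Kc(\epsilon))$.

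We treat two estimators together, using the sample counts

$$N(K,B)=KB\quad\text{(mini-batch)},\qquad N(K,B)=K\sqrt B+\sqrt K\,B\quad\text{(variance-reduced)}.$$

Both are nondecreasing in each argument, and for $K,B\ge1$ they satisfy

$$\max\{K,\sqrt K\,B\}\le N(K,B)\le2KB.\tag{2}$$

## 3 Audited multistage stochastic gradient method

### 3.1 Windows and audits

The basic unit is a short run of clipped proximal steps with one setting.

> **Algorithm 1: Window**
>
> **Require:** point $y_0$, setting $(\eta,B)$, tolerance $\epsilon$, length $m$.
>
> 1. For $k=0,\dots,m-1$, form an estimate $v_k$ at level $\eta$ and set
> $$g_k=G(y_k,v_k),\qquad y_{k+1}=y_k-\tfrac1L\min\{1,\epsilon/\|g_k\|\}\,g_k.$$
> 2. Return the path and a point $z=y_k$, with $k$ uniform on $\{0,\dots,m-1\}$.

The mini-batch estimate averages $B$ fresh samples. The variance-reduced estimate has period $b=\lceil\sqrt B\rceil$. If $b$ divides $k$, it averages $8B$ fresh samples. Otherwise it adds to $v_{k-1}$ the average of $8b$ fresh differences $\nabla f^\eta_\xi(y_k)-\nabla f^\eta_\xi(y_{k-1})$.

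Every step has length at most $\epsilon/L$, whatever the setting. The *progress* of the window is

$$P=\frac{L}{m\epsilon}\big(\Psi(y_0)-\Psi(y_m)\big).$$

**Lemma 1.** *If the setting is $\epsilon$-accurate, then with probability at least $3/4$,*

$$\|G(z)\|\le8(P+25\epsilon).\tag{3}$$

We check a window using a possibly different setting $(\eta,B)$, a confidence parameter $\delta\in(0,1)$, and fresh samples at level $\eta$.

- The *norm audit* of $z$ is $\widehat G(z)=\|G(z,u)\|$, where $u$ averages $\lceil B/\delta\rceil$ samples at $z$.
- The *progress audit* is
$$\widehat P=\frac{L}{m\epsilon}\Big(r(y_0)-r(y_m)+\sum_{k<m}\langle u_k,y_k-y_{k+1}\rangle\Big),$$
where $u_k$ averages $\lceil B/(\delta m)\rceil$ samples at $y_k$.

The progress audit spreads one batch over the whole window. It can therefore use a setting that would be too expensive for taking steps.

**Lemma 2.** *Suppose the audit setting is $\epsilon$-accurate. Given the audited point and path, each of the bounds*

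$$\big|\widehat G(z)-\|G(z)\|\big|\le2\epsilon,\qquad|\widehat P-P|\le3\epsilon$$

*holds with probability at least $1-\delta$.*

### 3.2 Sharing one budget among the stages

Stage $j=0,1,\dots$ has parameters

$$K_j=4^j,\qquad\epsilon_j=2^{-j}\sqrt{L\Delta},\qquad m_j=\lceil K_j^{15/16}\rceil,$$

$$w_j=2K_j^{1/16}+2(j+1)(j+4)+3,\qquad\delta_j=\frac1{50(j+1)^2(2w_j+1)}.$$

A *schedule with budget $C$* assigns to stage $j$:

- a list of at most $2j+2$ *working settings*, each with $\eta N(K_j,B)\le C$;
- one *audit setting*, with $\eta\le C/K_j$ and $\eta B\le CK_j^{-1/4}$.

The schedule ends before the first stage that lacks a working setting or an audit setting. By (2), any working setting may also serve as the audit setting.

> **Algorithm 2: Audited multistage stochastic gradient**
>
> **Require:** $x_0$, $L$, $\Delta$, and a schedule.
>
> 1. Set $x=x_0$ and $S=0$.
> 2. For each stage $j$ in order, repeat the following.
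>    - If all working settings have been dropped, go to Step 3. Otherwise run a window from $x$ with the first remaining setting, tolerance $\epsilon_j$ and length $m_j$. Perform both audits with confidence parameter $\delta_j$.
>    - If $\widehat P\ge4\epsilon_j$, *accept*: set $x=y_{m_j}$ and add $m_j/K_j$ to $S$. If now $S>1$, go to Step 3.
>    - Otherwise, if $\widehat G(z)\le258\epsilon_j$, set $z_j=z$. The stage is *complete*.
>    - Otherwise *reject*. Drop the setting once its rejections in this stage exceed its acceptances by $j+4$.
> 3. If no stage is complete, return $x_0$. Otherwise let $J$ be the last complete stage and set $\hat x=z_J$.
> 4. For $j=J-1,\dots,0$, apply the norm audit of stage $j$ to $\hat x$. If it exceeds $258\epsilon_j$, replace $\hat x$ by $z_j$. Return $\hat x$.

**Theorem 1.** *Algorithm 2 always has cost $O(C)$. Suppose that every stage $j\le j_*$ has an $\epsilon_j$-accurate audit setting and at least one $\epsilon_j$-accurate working setting. Then $\|G(\hat x)\|\le260\epsilon_{j_*}$ with probability at least $0.94$.*

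No logarithm appears because every stage pays $O(C/\Delta)$ per unit of certified decrease, and the total decrease is at most $\Delta$. Nothing is assumed about the stages after $j_*$.

## 4 Regime with one known bound

Here each stage has a single setting, used for both work and audits.

- **Schedule V ($h_v$ known).** Among the settings with $h_v^2(\eta)\le B\epsilon_j^2$ and $\eta N(K_j,B)\le C$, choose one with the largest level.
- **Schedule B ($h_b$ known).** Choose the smallest level with $h_b(\eta)\le\epsilon_j$, and then the largest batch with $\eta N(K_j,B)\le C$.

**Theorem 2.** *Use Schedule V, or use Schedule B and assume that $h_v$ is nondecreasing. Let $\epsilon$ be any accuracy for which some $\epsilon$-accurate setting $(\eta_*,B_*)$ satisfies $\eta_*N(K,B_*)\le C$. Then the output is $520\epsilon$-stationary with probability at least $0.94$.*

**Corollary 1.** *Fix $L$, $\Delta$ and a known bound $h_v\equiv\sigma$, and let $h_b^{-1}(\epsilon)=\min\{\eta:h_b(\eta)\le\epsilon\}$. For every $h_b$ and $\epsilon$, Schedule V finds an $O(\epsilon)$-stationary point with probability at least $0.94$ once its budget reaches $O(h_b^{-1}(\epsilon)\epsilon^{-4})$. With variance reduction, $O(h_b^{-1}(\epsilon)\epsilon^{-3})$ suffices. The constants in these budgets depend only on $L,\Delta,\sigma$.*

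Running with $C=1,2,4,\dots$ also removes the budget from the input.

**Remark 1.** Under Schedule V with constant $h_v$, the level *decreases* as the iterates approach stationarity. This reverses the trend of the AB-SG method of [1]. A known $h_b$ lets one choose the cheapest level that is accurate enough. Without it, we choose the most accurate level that is affordable.

**Remark 2.** The $\eta$-complexity of [1] charges $\eta$ for a whole batch. For that measure, use level $\lfloor C/K_j\rfloor$ and a batch large enough for the known $h_v$. A window and its audits make $O(m_j)$ batch queries. The same proof then shows that $C\ge Kh_b^{-1}(\epsilon)$ suffices.

## 5 Regime with no known bound

In Sections 5.1 and 5.2, $h_v$ is nonincreasing. This includes a uniform bound $\sigma$. Increasing either entry of an accurate setting then preserves accuracy.

### 5.1 Noise of bounded variance

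Choose reals $\bar\eta,\bar B\ge1$ with $\bar\eta\bar B=C$. The working settings of stage $j$ have levels $\lfloor2^{-i}\bar\eta\rfloor$ for $i=0,\dots,2j+1$. Each has the largest batch allowed by $\eta N(K_j,B)\le C$, and infeasible levels are omitted.

Run Algorithm 2 twice, once with each of the audit settings

$$\big(\min\{\bar\eta K_j^{-1/4},\,C/K_j\},\ \bar B\big),\qquad\big(\min\{\bar\eta,\,C/K_j\},\ \bar BK_j^{-1/4}\big),\tag{4}$$

rounded down. Audit the norms of both outputs with $(\lfloor\bar\eta\rfloor,\lfloor\bar B\rfloor)$ and $\delta=0.02$. Return the output with the smaller audit.

**Theorem 3.** *This procedure costs $O(C)$. Let $\epsilon$ be any accuracy for which some $\epsilon$-accurate setting satisfies*

$$\eta_*\le\bar\eta,\qquad B_*\le\bar B,\qquad2\eta_*N(K,B_*)\le C.$$

*Then the output is $524\epsilon$-stationary with probability at least $0.9$.*

**Corollary 2.** *Suppose it is known only that some member of a finite set $\mathcal S$ of settings is $\epsilon$-accurate. Then an $O(\epsilon)$-stationary point can be found with probability at least $0.9$ at a cost of order*

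$$K\max_{\mathcal S}\eta B+\Big(\max_{\mathcal S}\eta\Big)\Big(\max_{\mathcal S}B\Big).\tag{5}$$

To see this, let $C$ be twice (5) and take $\bar\eta=\max_{\mathcal S}\eta$. Corollary 3 shows that (5) is optimal.

### 5.2 Noise with higher moments

For $p\in[2,\infty]$, put $\kappa=p/(2p-2)$. Thus $\kappa=1$ for bounded variance and $\kappa=1/2$ for bounded noise.

**Theorem 4.** *There is an algorithm that takes only $x_0,L,\Delta,p,C$, has cost $O(C)$, and satisfies the following. For every $\epsilon$ with*

$$C\ge2Kc(\epsilon)+c(\epsilon)^{1+\kappa},$$

*its output is $O(\epsilon)$-stationary with probability at least $0.8$.*

The algorithm applies Theorem 3 with two choices of $(\bar\eta,\bar B)$ and uses an empirical variance to choose between the outputs.

### 5.3 Arbitrary prior knowledge

Now restrict the levels to a set of $M$ values. For the geometric grid used in [1], $M=O(\log C)$. Let $\mathcal H$ be any known class of pairs $h=(h_b,h_v)$ that contains a valid pair, with no monotonicity required of $h_v$. Define the *cross cost*

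$$c_\epsilon(h,h')=\min\{\eta B:(\eta,B)\text{ is }\epsilon\text{-accurate under both }h\text{ and }h'\}.$$

**Theorem 5.**

*(a) Suppose $Kc_\epsilon(h,h)\le C$ and $c_\epsilon(h,h')\le C$ for all $h,h'\in\mathcal H$. Given $\epsilon$, one can find a $212\epsilon$-stationary point with probability at least $2/3$ at cost $O(CM^2\log(2M))$.*

*(b) Let $A\ge1$ and $K\ge9A^2/2$. Suppose $c_{3A\epsilon}(h,h')>17C$ for some $h,h'\in\mathcal H$. Then no algorithm of cost at most $C$ finds an $A\epsilon$-stationary point with probability $2/3$ throughout the class.*

## 6 Lower bounds

The following results hold for all randomized algorithms. In particular, they cover methods that first estimate $h_b$ and $h_v$ from pilot samples.

**Theorem 6.** *Let $h^0,h^1$ be two pairs of bounds, and let $0<D\le\sqrt{2L\Delta}$. Suppose that for every available level $\eta\le C$, some $i\in\{0,1\}$ satisfies*

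$$h^i_b(\eta)\ge D\qquad\text{or}\qquad h^i_v(\eta)\ge2D(4C/\eta)^{1-1/p}.\tag{6}$$

*Then there are two one-dimensional quadratic problems, obeying $h^0$ and $h^1$ respectively, with the following property. Every algorithm of cost at most $C$ has $|f'(\hat x)|\ge D/2$ with probability at least $3/8$ on one of them. Both problems satisfy Assumption 3.*

**Corollary 3.** *Fix $A\ge1$ and let $K$ be sufficiently large in terms of $A$. Say that an algorithm succeeds if it finds an $A\epsilon$-stationary point with probability at least $2/3$. Let $c$ be a positive integer.*

1. *Success on all problems with constant $h_v$ and an $\epsilon$-accurate setting in $\mathcal S$ requires at least a constant multiple of (5).*
2. *For any $p\in[2,\infty]$, success on all problems with constant $h_v$ and $c(\epsilon)\le c$ requires cost $\Omega(Kc+c^{1+\kappa})$. The term $Kc$ is needed even if both bounds are given.*
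3. *Success on all problems with $h_b\equiv0$, nonincreasing $h_v$ and $c(\epsilon)\le c$ requires cost $\Omega(c^{1+\kappa})$.*

*The constants depend only on $A$.*

Together with Theorems 2 and 4, this proves Table 1.

**Remark 3.** The term $c^2$ dominates only when $c>K$. The noisy problem in the proof then has $\sigma^2=c\epsilon^2>L\Delta$. Thus the separation concerns the worst case at a given budget. It does not assert a worse exponent in $\epsilon$ for one fixed oracle.

The last result shows that knowledge of $\Delta$ is needed to avoid the logarithm in Theorem 2.

**Proposition 1.** *Consider an algorithm of cost at most $C$ that knows $L$ and $h_v\equiv\sigma>0$, but neither $h_b$ nor $\Delta$. Suppose it succeeds, in the sense of Corollary 3, for all $\Delta$ and $\epsilon$ with $\Pi Kc(\epsilon)\le C$. Then $\Pi=\Omega(\log C)$ as $C\to\infty$, with a constant depending only on $A$.*

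## 7 Concluding remarks

For a controllable biased oracle with a uniform variance bound, either of the two bounds can be withheld at no cost in order. Withholding both adds the square of the tuned cost per iteration. When the variance depends on the level, knowing $h_v$ still suffices, but knowing $h_b$ may not.

Our upper bounds hold with fixed probability, not in mean square. Their constants are large, and we make no claim about practical performance. We have not determined the right dependence on $M$ in Theorem 5.

## Appendix A. Proofs for the audited method

**Proof of Lemma 1.** Let $e_k=v_k-\nabla f(y_k)$. For the mini-batch estimate, $\mathbb E\|e_k\|^2\le2\epsilon^2$. For the variance-reduced estimate, the errors since the last full batch are martingale differences. Assumption 3 and the bound on the step length give

$$\mathbb E\|v_k-\nabla f^\eta(y_k)\|^2\le\frac{\epsilon^2}8+b\,\frac{\epsilon^2}{8b}=\frac{\epsilon^2}4.$$

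In both cases $\mathbb E\|e_k\|\le3\epsilon/2$.

Put $y^+=y_k-g_k/L$ and $\lambda=\min\{1,\epsilon/\|g_k\|\}$. Since $g_k-v_k\in\partial r(y^+)$,

$$\langle v_k,y^+-y_k\rangle+r(y^+)-r(y_k)\le-\|g_k\|^2/L.$$

Now $y_{k+1}=(1-\lambda)y_k+\lambda y^+$. Convexity of $r$ and smoothness of $f$ give

$$L\big(\Psi(y_k)-\Psi(y_{k+1})\big)\ge\lambda\|g_k\|^2-\epsilon\|e_k\|-\frac{\epsilon^2}2\ge\epsilon\big(\|G(y_k)\|-2\|e_k\|-\epsilon\big).$$

The last step uses $\min\{t^2,\epsilon t\}\ge\epsilon t-\epsilon^2/4$ and $\|g_k\|\ge\|G(y_k)\|-\|e_k\|$. Averaging over $k$,

$$\bar G:=\frac1m\sum_k\|G(y_k)\|\le P+\epsilon+\frac2m\sum_k\|e_k\|.$$

By Markov's inequality, each of the events $\frac1m\sum_k\|e_k\|>12\epsilon$ and $\|G(z)\|>8\bar G$ has probability at most $1/8$. Outside them, (3) holds. ∎

**Proof of Lemma 2.** The vector $u$ has bias at most $\epsilon$ and variance at most $\delta\epsilon^2$. Chebyshev's inequality and the Lipschitz property of $G(z,\cdot)$ prove the first bound.

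For the second, smoothness gives

$$|f(y_k)-f(y_{k+1})-\langle\nabla f(y_k),y_k-y_{k+1}\rangle|\le\epsilon^2/(2L).$$

These terms contribute at most $\epsilon/2$ to $|\widehat P-P|$. The biases of the $u_k$ contribute at most $\epsilon$. Given the path, the remaining errors are independent and centered, with total variance at most

$$\frac1{m^2}\cdot m\cdot\frac{B\epsilon^2}{B/(\delta m)}=\delta\epsilon^2.$$

Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 1.**

*Number of windows.* We have $\sqrt{K_j}\le m_j\le K_j$ and $K_j^{-1/16}\le m_j/K_j\le2K_j^{-1/16}$. Let $a_j$ be the number of accepted windows in stage $j$. The stopping rule for $S$ gives, on every run,

$$\sum_ja_j\frac{m_j}{K_j}\le2,\qquad a_j\le K_j^{1/16}+1.$$

By the dropping rule, stage $j$ has at most

$$2a_j+(2j+2)(j+4)+1\le w_j$$

windows. Including Step 4, it therefore has at most $2w_j+1$ audits.

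*Cost.* A mini-batch window uses $m_jB$ evaluations. A variance-reduced window uses at most $8B+40m_j\sqrt B$. As $m_j\ge\sqrt{K_j}$, either count is at most $40(m_j/K_j)N(K_j,B)$.

A progress audit uses at most $m_j+B/\delta_j$ evaluations. Charge the first $m_j$ to its window. Since the audit level is at most $C/K_j$, the cost charged to all windows is

$$O(C)\sum_j\big(a_j+(j+1)^2\big)\frac{m_j}{K_j}=O(C).$$

Each audit has at most $2B/\delta_j$ further evaluations. Since $w_j=O(K_j^{1/16})$, these cost at most

$$\sum_j(2w_j+1)\frac{2CK_j^{-1/4}}{\delta_j}=O(C)\sum_j(j+1)^2K_j^{-1/8}=O(C).$$

*A good event.* By Lemma 2, all audits belonging to stages $j\le j_*$ satisfy their error bounds, except with probability at most $\pi^2/300$.

Fix one accurate working setting in each such stage. Call one of its windows *bad* if (3) fails. Given the past, this has probability at most $1/4$. Let $Y$ be the number of its bad windows so far, minus the number of its other windows. Then $3^Y$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, $Y$ reaches $j+4$ with probability at most $3^{-j-4}$. These probabilities sum to at most $1/54$.

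Since $\pi^2/300+1/54<0.06$, it remains to prove the claim when none of these exceptional events occurs.

*The stages through $j_*$ are completed.* In such a stage, an accepted window has $P\ge\epsilon_j$. It decreases $\Psi$ by at least

$$m_j\epsilon_j^2/L=\Delta m_j/K_j.$$

Only accepted windows move $x$. Hence $S\le1$ throughout these stages.

A window that is not accepted has $P<7\epsilon_j$. If it also satisfies (3), then $\|G(z)\|\le256\epsilon_j$, and it completes the stage. Thus every rejected window of the chosen accurate setting is bad. Its rejections minus its acceptances never exceed $Y$, so it is never dropped. Every stage $j\le j_*$ is therefore completed, with $\|G(z_j)\|\le260\epsilon_j$.

*Selection.* After Step 4 processes $j_*$, we have $\|G(\hat x)\|\le260\epsilon_{j_*}$, whether or not a replacement occurred. If $J=j_*$, this holds from the start of Step 4. For $j<j_*$, the audit is at most $260\epsilon_{j_*}+2\epsilon_j\le132\epsilon_j$. No further replacement occurs. ∎

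## Appendix B. Proofs of the upper bounds

Given $\epsilon$, let $j_*$ be the largest $j$ with $\epsilon_j\ge\epsilon$. Then $\epsilon_{j_*}<2\epsilon$, and $K_j\le K$ for all $j\le j_*$.

**Proof of Theorem 2 and Corollary 1.** Fix $j\le j_*$. The setting $(\eta_*,B_*)$ is feasible for Schedule V. The selected level is therefore at least $\eta_*$, so its bias is at most $\epsilon_j$. Its variance condition holds by construction.

Schedule B selects a level $\eta\le\eta_*$, and hence a batch $B\ge B_*$. Then $h_v^2(\eta)\le h_v^2(\eta_*)\le B\epsilon_j^2$. Its bias condition holds by construction.

In both cases Theorem 1 applies. For the corollary, take $\eta_*=h_b^{-1}(\epsilon)$ and $B_*=1+\lfloor\sigma^2/\epsilon^2\rfloor$. ∎

**Proof of Theorem 3.** Both schedules meet the budget conditions, and the final two audits cost $O(C)$. For $j\le j_*$, take

$$i=\min\{\lfloor\log_2(\bar\eta/\eta_*)\rfloor,\ 2j+1\},\qquad\eta=\lfloor2^{-i}\bar\eta\rfloor\ge\eta_*.$$

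If $i<2j+1$, then $\eta<2\eta_*$, so $\eta N(K_j,B_*)\le C$. If $i=2j+1$, then (2) gives

$$\eta N(K_j,B_*)\le\frac{\bar\eta}{2K_j}\,2K_j\bar B=C.$$

In either case the batch paired with $\eta$ is at least $B_*$. This working setting is accurate.

By (2), we also have $\eta_*\le C/K$ and

$$\frac{\bar\eta}{\eta_*}\cdot\frac{\bar B}{B_*}\ge\sqrt K.$$

One of these two ratios is at least $K^{1/4}$. The corresponding audit setting in (4) dominates $(\eta_*,B_*)$ for every $j\le j_*$. By Theorem 1, that run returns a $520\epsilon$-stationary point with probability at least $0.94$.

The final audit setting is $\epsilon$-accurate. With probability at least $0.96$, the final comparison loses at most $4\epsilon$. ∎

For Theorem 4 we need a bound of empirical Bernstein type; compare [18].

**Lemma 3.** *Let $X_1,\dots,X_n$ be i.i.d. vectors with mean $\mu$ and $(\mathbb E\|X_1-\mu\|^p)^{1/p}\le\sigma$. Let $\bar X$ be their average and $\widehat V=\frac1n\sum_i\|X_i-\bar X\|^2$. If $\delta\in(0,1)$ and $n\delta\ge8$, then with probability at least $1-3\delta$,*

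$$\|\bar X-\mu\|\le\sqrt{\frac{8\widehat V}{n\delta}}+\frac{4\sigma}{\delta^{1+1/p}\,n^{1-1/p}}.$$

*Proof.* Assume $\sigma>0$. Put $\tau=\sigma(n/\delta)^{1/p}$, $Y_i=(X_i-\mu)\mathbf 1\{\|X_i-\mu\|\le\tau\}$, and $v=\mathbb E\|Y_1\|^2$. The moment bound gives $\|\mathbb EY_1\|\le\tau\delta/n$. It also shows that no sample is truncated, with probability at least $1-\delta$.

Since $\operatorname{Var}\|Y_1\|^2\le\tau^2v$, Chebyshev's inequality gives each of

$$\|\bar Y-\mathbb EY_1\|\le\sqrt{\frac v{n\delta}},\qquad\frac1n\sum_i\|Y_i\|^2\ge v-\tau\sqrt{\frac v{n\delta}}\ge\frac v2-\frac{\tau^2}{2n\delta}$$

with probability at least $1-\delta$. On all three events, $\bar Y=\bar X-\mu$ and $v\le2\widehat V+2\|\bar Y\|^2+\tau^2/(n\delta)$. Therefore

$$\|\bar Y\|\le\sqrt{\frac{2\widehat V}{n\delta}}+\frac12\|\bar Y\|+\frac{2\tau}{n\delta}.$$

Rearranging proves the lemma. ∎

**Proof of Theorem 4.** Let $t=C^{1/(1+\kappa)}$, and let $(\eta_*,B_*)$ attain $c(\epsilon)\le t$. Run the mini-batch version of Theorem 3 with

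$$(\bar\eta,\bar B)=(t,t^\kappa)\qquad\text{and}\qquad(\bar\eta,\bar B)=(t^\kappa,t).$$

If $B_*\le t^\kappa$, the first choice meets its hypotheses. Otherwise $\eta_*<t^{1-\kappa}\le t^\kappa$, and the second does. So one output is $524\epsilon$-stationary with probability at least $0.9$.

At each output $z$, estimate the gradient as follows, at cost $O(C)$.

1. Draw $n=\lceil800t^\kappa\rceil$ samples at level $\lfloor t\rfloor$. Let $\mathcal B$ be the ball centered at their mean with radius $\varrho=(800\widehat V/n)^{1/2}$.
2. Average $\lfloor t\rfloor$ samples at level $\lfloor t^\kappa\rfloor$, and call the result $u$.
3. Let $v$ be the projection of $u$ onto $\mathcal B$.

At level $\lfloor t\rfloor\ge\eta_*$, the bias is at most $\epsilon$, and

$$h_v(\lfloor t\rfloor)\le\epsilon\sqrt{B_*}\le\epsilon\sqrt t\le\epsilon n^{1-1/p}.$$

Lemma 3 with $\delta=0.01$ gives $\operatorname{dist}(\nabla f(z),\mathcal B)=O(\epsilon)$ with probability at least $0.97$.

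If $B_*\le t^\kappa$, then $\mathbb E\varrho^2\le\epsilon^2$. Thus $\varrho\le10\epsilon$ with probability at least $0.99$, and

$$\|v-\nabla f(z)\|\le2\varrho+\operatorname{dist}(\nabla f(z),\mathcal B).$$

Otherwise the setting used for $u$ is $\epsilon$-accurate. Then $\|u-\nabla f(z)\|\le11\epsilon$ with probability at least $0.99$. Since projection is nonexpansive,

$$\|v-\nabla f(z)\|\le\|u-\nabla f(z)\|+\operatorname{dist}(\nabla f(z),\mathcal B).$$

In both cases the error is $O(\epsilon)$ with probability at least $0.96$. Return the output with the smaller $\|G(z,v)\|$. The total failure probability is at most $0.1+2(0.04)<0.2$. ∎

**Proof of Theorem 5(a).** For each available level $\eta\le C/K$, run one mini-batch window from $x_0$, with tolerance $\epsilon$, length $\lceil K\rceil$ and batch $\lfloor C/(K\eta)\rfloor$. Every such window has $P\le\epsilon$, and one uses an accurate setting. By Lemma 1, some returned point is $208\epsilon$-stationary with probability at least $3/4$.

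For $h\in\mathcal H$, let $T_h$ be the set of available levels $\eta\le C$ for which $(\eta,\lfloor C/\eta\rfloor)$ is $\epsilon$-accurate under $h$. The bound on cross costs says that any two of these sets intersect.

At each candidate and each available level $\eta\le C$, take the median of $O(\log(2M))$ norm audits with this setting and $\delta=1/4$. The total cost is $O(CM^2\log(2M))$. Let $h_*\in\mathcal H$ be a valid pair. By Hoeffding's inequality, all medians at levels in $T_{h_*}$ are correct within $2\epsilon$, with probability at least $11/12$.

Return any candidate for which, for some $h\in\mathcal H$, all medians at levels in $T_h$ are at most $210\epsilon$. On the two events above, the good candidate qualifies with $h=h_*$. Any qualifying candidate is $212\epsilon$-stationary, because $T_h$ meets $T_{h_*}$. ∎

## Appendix C. Proofs of the lower bounds

For $D>0$, we use $r=0$, $x_0=0$, and

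$$f_i(x)=\tfrac L2x^2+iDx,\qquad i\in\{0,1\}.$$

Both initial gaps are at most $D^2/(2L)$. The two derivatives differ by $D$ everywhere.

**Proof of Theorem 6.** For each available $\eta\le C$, choose an index $i=i(\eta)$ satisfying (6). Define the *common answer* at this level to be $f'_{1-i}(x)$. Problem $1-i$ always returns this answer, which is its exact gradient.

If $h_b^i(\eta)\ge D$, problem $i$ also always returns the common answer. Otherwise it returns

$$f_i'(x)+\big(f'_{1-i}(x)-f'_i(x)\big)(1-Z/\pi_\eta),\qquad Z\sim\operatorname{Bernoulli}(\pi_\eta),\quad\pi_\eta=\frac\eta{4C}.$$

This estimate is unbiased, and it equals the common answer when $Z=0$. Its noise has $L^p$ norm at most

$$D\big(1+\pi_\eta^{1/p-1}\big)\le2D(4C/\eta)^{1-1/p}\le h^i_v(\eta).$$

At all other levels, both problems return exact gradients. All errors are independent of $x$, so Assumption 3 holds.

Fix the internal randomness of the algorithm, and run it against the common answers. Its queries satisfy $\sum\pi_\eta\le1/4$. In either problem, the actual run therefore coincides with this run with conditional probability at least $3/4$.

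The output of the common run satisfies $|f_i'(\hat x)|\ge D/2$ for at least one $i$. For some fixed $i$, this happens with probability at least $1/2$ over the internal randomness. On that problem, the probability is at least $3/8$. ∎

**Proof of Theorem 5(b).** Put $D=3A\epsilon$. For each available $\eta\le C$, the setting $(\eta,\lfloor17C/\eta\rfloor)$ fails to be $D$-accurate under $h$ or under $h'$. For that pair, either the bias bound exceeds $D$, or the variance bound exceeds $D^2\lfloor17C/\eta\rfloor\ge16D^2C/\eta$. This is (6) with $p=2$. Theorem 6 gives failure probability at least $3/8>1/3$. ∎

**Proof of Corollary 3.** Put $D=3A\epsilon$. For positive integers $\eta_1,B_0$, consider

$$h^0_b\equiv0,\quad h^0_v\equiv\epsilon\sqrt{B_0},\qquad\qquad h^1_b(\eta)=D\,\mathbf 1\{\eta<\eta_1\},\quad h^1_v\equiv0.$$

Every setting with batch $B_0$ is $\epsilon$-accurate under $h^0$. Every setting with level $\eta_1$ is $\epsilon$-accurate under $h^1$.

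Below $\eta_1$, condition (6) holds through $h^1_b$. From $\eta_1$ onward, it holds through $h^0_v$ provided that

$$C\le\frac{\eta_1}4\Big(\frac{B_0}{36A^2}\Big)^\kappa.\tag{7}$$

Success on both problems therefore requires a budget exceeding (7). Taking $\eta_1=\max_{\mathcal S}\eta$ and $B_0=\max_{\mathcal S}B$ gives the second term in part 1. Taking $\eta_1=B_0=c$ gives the second term in part 2.

For part 3, keep $\eta_1=B_0=c$, and replace $h^1$ by $h_b^1\equiv0$ and $h_v^1(\eta)=8DC\,\mathbf 1\{\eta<c\}$. Condition (6) still holds under (7).

The terms containing $K$ follow from a known result: [19, Theorem 2] for $\sigma=0$, and [20, Theorem 3 and its proof] for $\sigma>0$. It states that there is an absolute $a>0$ with the following property. If $\varepsilon^2\le aL\Delta$ and a randomized algorithm makes at most

$$aL\Delta\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2})$$

queries, then on some smooth problem with an unbiased oracle of variance at most $\sigma^2$, its output has gradient norm above $\varepsilon$ with probability at least $1/2$.

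Given $(\eta,B)$, use this oracle at levels at least $\eta$, with $\varepsilon=A\epsilon$ and $\sigma^2=B\epsilon^2$. At lower levels return zero, with $h_b=\infty$. Each useful query costs at least $\eta$, so success costs $\Omega(K\eta B)$. This completes part 1. For part 2, take $\eta=c$ and $\sigma=0$, which satisfies every moment condition. ∎

**Proof of Proposition 1.** Put $\Pi'=9A^2\Pi/2$. The null problem has objective $f_0$ and returns $Lx+\sigma Z$ at every level, with $Z$ standard normal. Let $n_j$ be the expected number of queries at levels at least $2^j$ on this problem. The cost bound gives

$$\sum_{j\ge0}2^jn_j\le2C.\tag{8}$$

For each $j$ with $2^j\le C/\Pi'$, set

$$B=\Big\lfloor\frac C{\Pi'2^j}\Big\rfloor,\qquad\epsilon=\frac\sigma{\sqrt B},\qquad D=3A\epsilon,\qquad\Delta=\frac{D^2}{2L}.$$

The alternative problem has objective $f_1$. It gives the null answers below level $2^j$, and adds $D$ to them from that level onward. Both problems have $K=9A^2/2$ and $c(\epsilon)\le2^jB$, so the algorithm succeeds on both.

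No point is $A\epsilon$-stationary for both objectives. The two laws of the run therefore have total variation distance at least $1/3$. Pinsker's inequality and the chain rule for relative entropy give

$$\frac29\le\frac{n_jD^2}{2\sigma^2}=\frac{9A^2n_j}{2B}.$$

Since $B\ge C/(2\Pi'2^j)$, we obtain $2^jn_j\ge2C/(81A^2\Pi')$. Summing over $j$ and using (8) yields

$$81A^2\Pi'\ge\log_2(C/\Pi').$$

Hence $\Pi=\Omega(\log C)$. ∎
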